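\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\logit}{logit}

\title{On the Price of an Efficacy Plateau\\ in Bandit Designs for Dose-Finding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study phase I/II trials in which efficacy increases with the dose and then levels off, so that patients should receive the Minimal Effective Dose (MED). When the plateau contains two safe doses, we prove that logarithmic guarantees are impossible: every uniformly efficient design treats $\omega(\log n)$ of its $n$ patients above the MED. We then determine the exact order of this number for Thompson Sampling. It is the solution of $M=n\int e^{-M\delta^2}g(\delta)\,d\delta$, where $g$ describes the prior density of an increment of efficacy. For ordinary priors this gives $n^{2/3}$, even though they allow for the plateau. The logistic design of Aziz, Kaufmann and Riviere does no better on a flat efficacy curve. Within our class of priors, Thompson Sampling is uniformly efficient if and only if $g$ vanishes at zero faster than every power. Such priors can come arbitrarily close to $\log n$ on the plateau, while matching the constants of our logarithmic lower bounds for toxic and for less effective doses.
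\end{abstract}

\section{Introduction}

A dose-finding trial has to learn the right dose while giving it to as many participants as possible. \citet{AKR} cast this as a multi-armed bandit problem and proposed to solve it with Thompson Sampling \citep{Thompson}, which allocates each dose with its posterior probability of being optimal. For phase I trials, in which only toxicity is observed, they analyzed the version with independent uniform priors. It gives each sub-optimal dose to $O(\log n)$ of the first $n$ patients, with a constant that matches a lower bound in the style of \citet{LR}.

For molecularly targeted agents, toxicity alone does not determine the right dose. Efficacy often stops increasing once the target is saturated, and a higher dose then brings only more side effects. The goal of a phase I/II trial is to find the Minimal Effective Dose (MED), the lowest dose that has the best efficacy among the safe ones \citep{Zang,Riviere}. Avoiding needlessly high doses has since become a regulatory priority in oncology (see \citealp{GuoYuan}).

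A central argument of \citet{AKR} is that Thompson Sampling applies as soon as an optimal dose is defined, and they use it to build a phase I/II design. That design is supported by simulations, and they single out guarantees for practical designs as a crucial open question. To our knowledge, it has remained unknown how often Thompson Sampling misses the MED, and how often any design must miss it. The phase I theory does not carry over, because the MED is defined by a \emph{tie}: an arbitrarily small increase of efficacy along the plateau changes the optimal dose.

In this paper we answer both questions. Our first contribution is the exact order of the expected number of patients that Thompson Sampling treats above the MED, for a large class of priors. One equation gives this order in terms of the prior mass of small increments of efficacy. For ordinary priors it is $n^{2/3}$, and the successive safe doses of the plateau receive of order $n,\ n^{2/3},\ n^{4/9},\ n^{8/27},\dots$ patients. The lower bound of order $n^{2/3}$ also holds for the logistic design of \citet{AKR}, in scenarios that belong to its own model.

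Our second contribution is to determine what can be achieved, and by which priors. No design that is efficient in all scenarios has a logarithmic number of overdoses on a plateau. On the other hand, every rate that grows faster than $\log n$ is achieved by Thompson Sampling with a suitable prior, and we characterize the priors of our class that make it efficient. The same algorithm has sharp logarithmic constants for the doses that are toxic or less effective.

The model is described in Section~\ref{sec:model}, along with earlier work on ties. Section~\ref{sec:main} contains the analysis of Thompson Sampling and the lower bounds. We treat the logistic design in Section~\ref{sec:logistic}, and discuss the trade-off between overdosing and underdosing in Section~\ref{sec:tradeoff}. All proofs are in the appendices.

\section{Allocating the Minimal Effective Dose as a Bandit Problem}\label{sec:model}

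\subsection{A Model for Toxicity and Plateau Efficacy}

There are $K\ge2$ doses and a toxicity threshold $\theta\in(0,1)$. Dose $k$ has toxicity probability $p_k$ and efficacy probability $\mu_k$. A \emph{scenario} is a pair of vectors such that
\[
0<p_1\le\dots\le p_m<\theta<p_{m+1}\le\dots\le p_K<1,\qquad
0<\mu_1<\dots<\mu_\tau=\dots=\mu_K<1,
\]
for some $m,\tau\in\{1,\dots,K\}$. Thus $m$ is the highest safe dose and $\tau$ is the breakpoint. No parametric form is assumed. The MED is
\[
k^*=\min\Big\{k:\ \mu_k=\max_{i:\,p_i\le\theta}\mu_i\Big\}=\min(m,\tau).
\]
The plateau contains at least two safe doses exactly when $\tau<m$.

Patient $t$ receives a dose $D_t$, chosen from the history $\cF_{t-1}$ and independent randomization. We then observe independent Bernoulli toxicity and efficacy outcomes with means $p_{D_t}$ and $\mu_{D_t}$. Let $N_k(n)$ be the number of allocations of dose $k$ among the first $n$ patients. We write $N_{>k}=\sum_{i>k}N_i$, and similarly for other ranges of doses. We call the $N_{>k^*}(n)$ patients treated above the MED \emph{overdosed}.

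Following \citet{LR} and \citet{AKR}, a design is \emph{uniformly efficient} if $\E[n-N_{k^*}(n)]=o(n^\alpha)$ for every scenario and every $\alpha>0$. We denote the binary Kullback--Leibler divergence by $\kl$.

\subsection{What Is Known about Ties?}

The closest bandit analysis of the plateau model is that of \citet{Shen}. They prove a logarithmic bound on the loss of \emph{efficacy} of an optimistic algorithm, and a bound on its recommendation error. Overdosing along the plateau costs no efficacy, so these bounds do not control $N_{>k^*}$. For a single monotone outcome and a target defined by a threshold, logarithmic bounds are given by \citet{Varude}.

When ties are broken by a second criterion, the exponent $2/3$ is known in \emph{worst-case} regret bounds, for lexicographic bandits \citep{HuyukTekin} and for bandits with cost subsidy \citep{Sinha}. There the hard instance may depend on $n$. Our rates hold in one fixed scenario, where other designs do far better than $n^{2/3}$.

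\citet{HondaTakemura} showed that the optimality of Thompson Sampling can depend on the prior, for Gaussian arms of unknown variance. Its behavior with several equally acceptable arms is studied by \citet{Han}. \citet{PawelHeld} put a prior atom on a tie in order to pull the allocation toward equal randomization. In our problem the tie has to be broken in favor of the lowest dose.

Two ideas come from hypothesis testing. \citet{Cover} showed that an exact equality can eventually be learned, although no fixed sample size separates it from its alternatives. \citet{JR} introduced \emph{non-local priors}, whose density vanishes at the null value, so that Bayes factors accumulate evidence for a true null more quickly. Our efficient priors are of this kind. What changes in a trial is that the Bayes factor decides how fast its own data are collected, and that its rare large values affect the expected allocation.

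\section{Thompson Sampling for the MED: Exact Rates and Optimal Priors}\label{sec:main}

\subsection{Algorithm Description}

Fix a non-decreasing function $g:(0,\infty)\to(0,1]$. Under the \emph{reference prior} $\Pi^g$, toxicity and efficacy are independent and are drawn as follows.
\begin{itemize}
\item The highest safe dose $\tilde m$ is uniform on $\{1,\dots,K\}$. Given $\tilde m$, the toxicities are independent, uniform on $(0,\theta)$ up to dose $\tilde m$ and uniform on $(\theta,1)$ above it. This construction is in the spirit of \citet{Clertant}.
\item The breakpoint $\tilde\tau$ and the efficacies $0<x_1<\dots<x_{\tilde\tau}=\dots=x_K<1$ have, on $\{\tilde\tau=j\}$, the density $\prod_{k=2}^j g(x_k-x_{k-1})$ with respect to $dx_1\cdots dx_j$, up to a normalizing constant common to all $j$.
\end{itemize}
A \emph{$g$-prior} is any prior whose density with respect to $\Pi^g$ is bounded above and bounded away from zero. This leaves room for any positive weights on the pairs $(\tilde m,\tilde\tau)$, and for dependence between toxicity and efficacy. The choice $g\equiv1$ covers the ordinary priors, whose densities given $(\tilde m,\tilde\tau)$ are bounded above and below.

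Thompson Sampling draws from the posterior and allocates the MED of the draw, which is $\min(\tilde m,\tilde\tau)$. Under $\Pi^g$, the allocation probabilities only require incomplete Beta functions and $O(K)$ one-dimensional convolutions (Appendix~\ref{app:prelim}). The algorithm does not need to know $n$.

\subsection{The Number of Overdosed Patients}

For real $n>0$, let $M_n$ be the unique positive solution of
\begin{equation}\label{eq:M}
M=n\,\Phi(M),\qquad\text{where}\quad \Phi(M)=\int_0^\infty e^{-M\delta^2}g(\delta)\,d\delta .
\end{equation}
Informally, $\Phi(M)$ is the posterior weight left on a further increment of efficacy after $M$ patients have been treated above the breakpoint. Equation~\eqref{eq:M} asks that this weight produce $M$ such patients out of $n$. In Appendix~\ref{app:plateau} we prove the following.

\begin{theorem}\label{thm:plateau}
Consider Thompson Sampling with a $g$-prior, in a scenario with $\tau<m$. There are constants $0<c\le C$, depending on the scenario and the prior, such that for all $n\ge2$,
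\[
c\,M_n\ \le\ \E[N_{>k^*}(n)]\ \le\ C\,M_n .
\]
Moreover, let $g(\delta)=\min(\delta,1)^r$ with $r\ge0$, and let $\alpha=2/(r+3)$. Then for $0\le j\le m-\tau$, both $N_{\tau+j}(n)/n^{\alpha^j}$ and its inverse are bounded in probability as $n\to\infty$.
\end{theorem}

Table~\ref{tab:rates} gives some examples. The rate $n^{2/3}$ is not caused by misspecification: the prior gives positive probability to the true breakpoint, and the scenario lies in its support.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Prior on increments & $g(\delta)$ near $0$ & Order of $\E[N_{>k^*}(n)]$\\
\midrule
ordinary & $1$ & $n^{2/3}$\\
moment type & $\delta^r$ & $n^{2/(r+3)}$\\
inverse-moment type & $\exp(-\delta^{-\gamma})$ & $(\log n)^{1+2/\gamma}$\\
\bottomrule
\end{tabular}
\caption{Expected number of overdosed patients when $\tau<m$.}\label{tab:rates}
\end{table}

\subsection{Upper Bounds for Toxic and Less Effective Doses}

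The remaining doses are allocated at most logarithmically often, whatever $g$ is. When $m<K$, let $c^+=1/\kl(p_{m+1},\theta)$. When $k^*>1$, let
\[
c^-=\frac{1}{\kl(\mu_{k^*-1},\mu_{k^*})}\quad\text{if }\tau\le m,
\qquad
c^-=\frac{\big(1-c^+\,\kl(\mu_{m+1},\mu_m)\big)_+}{\kl(\mu_{m-1},\mu_m)}\quad\text{if }\tau>m .
\]
The constant is reduced when $\tau>m$ because the patients treated at the first toxic dose also provide evidence that efficacy is still increasing.

\begin{theorem}\label{thm:log}
Consider Thompson Sampling with a $g$-prior, in any scenario. For every $\eps>0$ there is a constant $C$ such that the following hold for all $n\ge3$.
\begin{enumerate}
\item[(i)] If $k^*>1$, then $\E[N_{k^*-1}(n)]\le(c^-+\eps)\log n+C$.
\item[(ii)] If $m<K$, then $\E[N_{m+1}(n)]\le(c^++\eps)\log n+C$. When $\tau<m$, one may replace $\log n$ by $\log(1+M_n)$.
\item[(iii)] If $k<k^*-1$ or $k>m+1$, then $\E[N_k(n)]\le C\log\log n+C$.
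\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:log}. Like that of Theorem~\ref{thm:plateau}, it uses an idea of \citet{AG}, which is to charge the selections of one arm to those of another through the ratio of their posterior probabilities.

\subsection{Lower Bounds and the Choice of the Prior}

The next theorem, proved in Appendix~\ref{app:lower} by a change of measure, shows how much of this behavior is unavoidable.

\begin{theorem}\label{thm:lower}
Every uniformly efficient design satisfies the following.
\begin{enumerate}
\item[(i)] If $\tau<m$, then $\E[N_{>k^*}(n)]/\log n\to\infty$.
\item[(ii)] If $\tau\ge m$ and $m<K$, then $\liminf_n\E[N_{>m}(n)]/\log n\ge c^+$.
\item[(iii)] Let $k^*>1$. If $\tau\le m$, then $\liminf_n\E[N_{k^*-1}(n)]/\log n\ge c^-$. The same holds if $\tau>m$ and the design attains the bound in (ii), that is, $\E[N_{>m}(n)]\sim c^+\log n$.
\end{enumerate}
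\end{theorem}

Combining the upper bounds with the properties of $M_n$ tells us which priors are efficient.

\begin{corollary}\label{cor:priors}
\begin{enumerate}
\item[(i)] Thompson Sampling with a $g$-prior is uniformly efficient if and only if $g(\delta)=o(\delta^r)$ as $\delta\to0$, for every $r>0$.
\item[(ii)] For every sequence $h(n)\to\infty$, there is a function $g$ such that Thompson Sampling with any $g$-prior is uniformly efficient and satisfies $\E[N_{>k^*}(n)]=o(h(n)\log n)$ in every scenario.
\end{enumerate}
\end{corollary}

So Theorem~\ref{thm:lower}(i) cannot be strengthened. Among sequences $f(n)$ for which $f(n)/\log n$ has a limit, a uniformly efficient design can overdose $O(f(n))$ patients in every scenario exactly when that limit is infinite.

With an efficient prior, Thompson Sampling also attains the other two lower bounds. When $\tau\ge m$, it asymptotically minimizes the number of toxic allocations and, subject to that, the number of allocations below the MED. When $\tau<m$, it minimizes the number of allocations below the MED, and it gives toxic doses to only $o(\log n)$ patients, since $\log M_n=o(\log n)$.

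\section{The Logistic Plateau Design}\label{sec:logistic}

The phase I/II design of \citet{AKR} uses the parametric model of \citet{Riviere},
\[
\logit p_k=\beta_0+\beta_1u_k,\qquad \logit\mu_k=\gamma_0+\gamma_1v_{\min(k,\tau)} .
\]
The parameters have independent priors $\beta_0,\gamma_0\sim\mathcal N(0,100)$ and $\beta_1,\gamma_1\sim\mathrm{Exp}(1)$. We take $(u_k)$ and $(v_k)$ strictly increasing, and an independent prior on $\tau$ that charges both $1$ and $2$. We consider Thompson Sampling run one patient at a time, without early stopping. It gives dose $1$ when the sampled model has no safe dose.

This prior is not a $g$-prior, but the exponential density does not vanish at zero, and that is enough for the same failure to occur.

\begin{theorem}\label{thm:logistic}
Suppose that efficacy is flat ($\tau=1$), and that toxicity follows the logistic model with a positive slope and $p_2<\theta$. Then this design satisfies
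\[
\liminf_{n\to\infty}\ n^{-2/3}\,\E[N_{>k^*}(n)]>0 .
\]
In particular, it is not uniformly efficient, even over the scenarios of its own model.
\end{theorem}

The proof is in Appendix~\ref{app:logistic}. A flat efficacy curve is one of the test cases of \citet{AKR}, their Scenario~3 for MED identification.

\section{The Trade-off between Overdosing and Underdosing}\label{sec:tradeoff}

A prior that discounts small increments is slower to detect one that is really there. This cost is shared by all designs, and it is governed by the same quantity $M_n$.

Fix a scenario with $\tau<m$ and let $\delta_0=\min(\mu_\tau,1-\mu_\tau)/4$. For $0<\delta\le\delta_0$, let $\E_\delta$ refer to the scenario in which $\delta$ is added to the efficacy of every dose above $\tau$. Its MED is $\tau+1$.

\begin{proposition}\label{prop:tradeoff}
For every $g$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and every design,
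\[
\E[N_{>\tau}(n)]+\int_0^{\delta_0}\E_\delta[N_{\le\tau}(n)]\,g(\delta)\,d\delta\ \ge\ c\,M_n .
\]
\end{proposition}

A design that overdoses $o(M_n)$ patients on the plateau must therefore underdose at least of order $M_n$ patients in nearby scenarios, weighted by $g$. The choice of $g$ thus expresses how much small gains of efficacy matter. An ordinary prior treats arbitrarily small gains as both plausible and worth finding.

\section{Conclusion}

An efficacy plateau changes the bandit theory of dose-finding. Logarithmic overdosing is out of reach for uniformly efficient designs, and the prior determines the order of growth of the errors of Thompson Sampling through equation~\eqref{eq:M}. Within our class, the priors that make it uniformly efficient are exactly those that are non-local to infinite order.

Our upper bounds hold at every sample size, but their constants are not explicit. In Theorem~\ref{thm:log} they deteriorate when $g$ is very small at the true increments. We report no simulations, and calibrating $g$ for a trial of a few dozen patients is a separate question. It would also be interesting to know whether Thompson Sampling matches the underdosing term of Proposition~\ref{prop:tradeoff}, and to analyze the variants that restrict it to a set of admissible doses.

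\appendix

\section{Preliminaries}\label{app:prelim}

The constants $c,C>0$ may change from line to line. They may depend on the scenario, the prior and auxiliary parameters such as $\eps$, but never on $t$ or $n$. We attach to each dose an i.i.d.\ \emph{stream} of toxicity outcomes and one of efficacy outcomes, which are read in order as the dose is allocated. The $2K$ streams and the randomization of the design are independent. ``Round $t$'' is the choice of $D_{t+1}$ given $\cF_t$, and we often omit the argument $t$. We set $g=0$ on $(-\infty,0]$ and $G(\delta)=\int_0^\delta g$.

\paragraph{Likelihood ratios.}
For $N$ Bernoulli outcomes with mean $\mu$ and sum $S$, let $W=S-N\mu$ and
\[
\ell(x)=\Big(\frac x\mu\Big)^{S}\Big(\frac{1-x}{1-\mu}\Big)^{N-S}\quad\text{for }0<x<1,\qquad \ell(x)=0\quad\text{for }x\ge1 .
\]
On $(0,1)$ we have $\log\ell(x)=W(\logit x-\logit\mu)-N\kl(\mu,x)$ and $(\log\ell)''\le-N$. Hence
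\begin{align}
&x\mapsto\ell(x+\delta)/\ell(x)\ \text{ is non-increasing on $(0,1)$, for every }\delta\ge0,\label{eq:mono}\\
&|\log\ell(x)|\le C\big(|W|\,|x-\mu|+N(x-\mu)^2\big)\ \text{ on each compact subset of }(0,1),\label{eq:local}\\
&\ell(x)\le T^{C}e^{-N(x-\mu)^2/4}\ \text{ for all }x,\text{ whenever }|W|\le\sqrt{2N\log T}.\label{eq:global}
\end{align}
For \eqref{eq:global}, use $\log\ell(x)\le\frac{W(x-\mu)}{\mu(1-\mu)}-\frac N2(x-\mu)^2$. Let $\cG_T$ be the event that $|W|\le\sqrt{2s\log T}$ for the first $s$ terms of every stream and every $s\le T$. Hoeffding's inequality gives $\P(\cG_T^c)\le4KT^{-3}$.

\paragraph{The posterior.}
Let $\Pi_t$ be the posterior under the reference prior, and let $q_k(t)=\Pi_t(\min(\tilde m,\tilde\tau)=k)$. For a $g$-prior there is a constant $A$ such that
\begin{equation}\label{eq:A}
A^{-1}q_k(t)\le\P(D_{t+1}=k\mid\cF_t)\le A\,q_k(t).
\end{equation}
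This is the only property of the design used for Theorems~\ref{thm:plateau} and~\ref{thm:log}.

Let $\ell_k$ be the likelihood ratio of the efficacy outcomes observed at dose $k$. Define
\[
L_j=\prod_{k\ge j}\ell_k,\qquad F_1=1,\qquad F_{j+1}(x)=\int_0^xF_j(y)\ell_j(y)g(x-y)\,dy,\qquad Z_j=\int_0^1F_jL_j .
\]
Then $\Pi_t(\tilde\tau=j)\propto Z_j$. Given $\tilde\tau=j$, the level of the plateau has density $F_jL_j/Z_j$. Since $g$ is non-decreasing, so is each $F_j$.

Let $R_k$ be the average of the toxicity likelihood of dose $k$ over $(0,\theta)$, divided by its average over $(\theta,1)$. Then $\Pi_t(\tilde m=j+1)=R_{j+1}\Pi_t(\tilde m=j)$, and $\tilde m$ and $\tilde\tau$ are independent under $\Pi_t$. For $j<K$, introduce the odds
\[
B_j=\sum_{i>j}\frac{Z_i}{Z_j},\qquad B_j^{\mathrm{tox}}=\sum_{i>j}R_{j+1}\cdots R_i .
\]
Since $q_{\ge j}=\Pi_t(\tilde\tau\ge j)\Pi_t(\tilde m\ge j)$, we have
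\begin{equation}\label{eq:up}
\frac{q_{>j}}{q_{\ge j}}=\frac{B_j}{1+B_j}\cdot\frac{B_j^{\mathrm{tox}}}{1+B_j^{\mathrm{tox}}},
\qquad\text{and so}\qquad q_{>j}\le\min(B_j,B_j^{\mathrm{tox}})\,q_j .
\end{equation}
Also $q_j=\Pi_t(\tilde m=j)\Pi_t(\tilde\tau>j)+\Pi_t(\tilde\tau=j)\Pi_t(\tilde m\ge j)$. The first term is at most $R_{j+1}^{-1}q_{j+1}$. In the second, $\Pi_t(\tilde m\ge j)\le(1+R_{j+1}^{-1})\Pi_t(\tilde m\ge j+1)$. Therefore
\begin{equation}\label{eq:down}
q_j\le\Big[R_{j+1}^{-1}+(1+R_{j+1}^{-1})\frac{Z_j}{Z_{j+1}}\Big]q_{j+1}.
\end{equation}

\paragraph{The rate $M_n$.}

\begin{lemma}\label{lem:M}
The function $n\mapsto M_n$ is increasing, and the following hold.
\begin{enumerate}
\item[(a)] $M_n\le n^{2/3}$. For $\lambda\ge1$, $\Phi(\lambda M)\le\lambda^{-1/2}\Phi(M)$ and $M_{\lambda n}\le\lambda^{2/3}M_n$.
\item[(b)] $G(\delta)\le e^{1+M_n\delta^2}\,\delta M_n^{3/2}/n$ for all $\delta>0$. Moreover $M_n/\log n\to\infty$.
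\item[(c)] If $n\ge8$, $\delta\le1$ and $g(\delta)\le1/n$, then $M_n\le\delta^{-2}\log n$.
\item[(d)] For each $\omega>0$ and all integers $n\ge2$,
\[
\sum_{s=1}^n\Big[\min\Big\{1,G\Big(\sqrt{\omega\log(n)/s}\Big)\Big\}+\Phi(s/2)\Big]\le CM_n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity holds because $\Phi$ decreases. Write $M=M_n$.

(a) The first claim follows from $\Phi(M)\le M^{-1/2}$. The second follows by rescaling $\delta$, since $g$ is non-decreasing. With $\rho=M_{\lambda n}/M\ge1$, it gives $\rho M=\lambda n\Phi(\rho M)\le\lambda\rho^{-1/2}M$, which is the third.

(b) Since $\Phi(M)\ge e^{-M\delta^2}G(\delta)$, we have $G(\delta)\le e^{M\delta^2}M/n$. This gives the bound for $\delta\ge M^{-1/2}$. For smaller $\delta$, convexity gives $G(\delta)\le\delta M^{1/2}G(M^{-1/2})$. The same inequality shows that $M\delta^2\ge\frac13\log n+\log G(\delta)$ for every fixed $\delta$, so $M/\log n\to\infty$.

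(c) For $M'=\delta^{-2}\log n\ge2$, we have $\Phi(M')\le G(\delta)+e^{-M'\delta^2}\le2/n\le M'/n$.

(d) Each term with $s\le(8\omega+2)M$ is at most $3$. By (a) and (b), each other term is at most $Cn^{1/8}\sqrt{\log(n)/s}\,M^{3/2}/n$. These sum to at most $CM^{3/2}n^{-3/8}\sqrt{\log n}\le CMn^{-1/24}\sqrt{\log n}$.
\end{proof}

\section{Allocations on the Plateau: Proof of Theorem~\ref{thm:plateau}}\label{app:plateau}

Write $\mu=\mu_\tau$. The proof rests on two lemmas, which relate the number of patients treated above a dose of the plateau to the number treated at or above it.

\begin{lemma}\label{lem:upper}
Let $\tau\le k<K$. For every integer $n\ge2$,
\[
\E\Big[\sum_{t\ge0}\ind\big(D_{t+1}>k,\ N_{\ge k}(t)<n\big)\Big]\le CM_n .
\]
\end{lemma}

\begin{lemma}\label{lem:lower}
Let $\tau\le k<m$, and assume that $k=\tau$ or that $g(\delta)=\min(\delta,1)^r$. Let $n'=n'(n)$ be integers with $n^{c_0}\le n'\le n$ for some $c_0>0$ and all large $n$. For every $\eps>0$ there is $\eta>0$ such that
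\[
\limsup_{n\to\infty}\ \P\big(N_{\ge k}(n)\ge2n',\ N_{>k}(n)\le\eta M_{n'}\big)\le\eps .
\]
\end{lemma}

The upper bound of the theorem follows from Lemma~\ref{lem:upper} with $k=\tau$.

For the lower bound, inequality \eqref{eq:below} of Appendix~\ref{app:log}, whose proof does not use the present appendix, gives $\E[N_{<\tau}(n)]=O(\log n)$. Hence $\P(N_{\ge\tau}(n)\ge n/2)\to1$. Apply Lemma~\ref{lem:lower} with $k=\tau$ and $n'=\lfloor n/4\rfloor$. Since $M_{n'}\ge cM_n$ by Lemma~\ref{lem:M}(a), we get $\E[N_{>\tau}(n)]\ge cM_n$ for large $n$. Small values of $n$ are covered by $\P(D_1>\tau)>0$.

For $g(\delta)=\min(\delta,1)^r$ we have $\Phi(M)\asymp M^{-(r+1)/2}$ as $M\to\infty$, so $M_n\asymp n^\alpha$. Suppose that $N_{\ge\tau+j}(n)$ is of exact order $n^{\alpha^j}$ in probability, as it is for $j=0$. By Lemma~\ref{lem:upper} and Markov's inequality, $N_{>\tau+j}(n)=O_P(n^{\alpha^{j+1}})$. Thus $N_{\tau+j}(n)$ is of exact order $n^{\alpha^j}$. If $\tau+j<m$, apply Lemma~\ref{lem:lower} with $n'$ a small multiple of $n^{\alpha^j}$. It gives the matching lower bound for $N_{>\tau+j}(n)$, which completes the induction. \qed

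\subsection*{Proof of Lemma~\ref{lem:upper}}

At round $t$, write $a=N_k(t)$, $b=N_{>k}(t)$ and $T=a+b$. We bound the odds $B_k$ by mixtures of likelihood ratios, and then count allocations by a change of measure.

\paragraph{Step 1: removing the lower doses.}
We have $B_k=\int F_kL_kQ\big/\int F_kL_k$, where
\[
Q(x)=\sum_{j>k}\int\prod_{i=k+1}^jg(\delta_i)\ \prod_{i>k}\frac{\ell_i(x+\delta_{k+1}+\dots+\delta_{\min(i,j)})}{\ell_i(x)}\ d\delta_{k+1}\cdots d\delta_j .
\]
The function $Q$ is non-increasing by \eqref{eq:mono}, and $F_k$ is non-decreasing. Chebyshev's association inequality, for the density proportional to $L_k$, gives
\begin{equation}\label{eq:cheb}
B_k\le\frac{\int L_kQ}{\int L_k}=\frac{\int\Lambda_t(x)\,\pi(dx)}{\int L_k},\qquad\text{where}\quad\Lambda_t(x)=\prod_{i\ge k}\ell_i(x_i).
\end{equation}
Here $x=(x_k,\dots,x_K)$, and $\pi$ is the sum over $j>k$ of the measures with density $\prod_{i=k+1}^jg(x_i-x_{i-1})$ on $\{0<x_k<\dots<x_j=\dots=x_K<1\}$. Its total mass is at most $K$.

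\paragraph{Step 2: bounding the odds.}
Let $T_0$ be a large constant. Let $E_t\in\cF_t$ be the event that $T\ge T_0$ and that the centered efficacy sums satisfy $|W_i|\le\sqrt{2N_i\log T}$ for all $i\ge k$. In this step we work on $E_t$.

On one side of $\mu$, the term $(\sum_{i\ge k}W_i)(\logit x-\logit\mu)$ is non-negative. Integrating over an interval of length $T^{-1/2}$ on that side gives
\begin{equation}\label{eq:denominator}
\textstyle\int L_k\ge cT^{-1/2}.
\end{equation}
Choose a \emph{pivot} dose $i^*$: it is $k$ if $b\le a$, and otherwise a most allocated dose above $k$. Then $N_{i^*}\ge T/(2K)$. With $w=T^{-1/2}\log T$, cover the support of $\pi$ by the sets
\begin{align*}
\cX_1(T)&=\{x:\ \textstyle\min_i|x_i-\mu|\le w,\text{ and }0<x_i-x_{i-1}\le T^{-2/5}\text{ for some }i\},\\
\cX_2&=\{x:\ |x_{i^*}-\mu|\le w,\text{ and }N_i\le T^{9/10}\text{ whenever }x_i\ne x_{i^*}\},
\end{align*}
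and by the complement $\cX_0$ of their union.

\emph{The set $\cX_0$.} For $x\in\cX_0$ there are two possibilities. Either $|x_{i^*}-\mu|>w$, or some dose with $N_i>T^{9/10}$ has $|x_i-\mu|\ge T^{-2/5}-w$. In both cases, some $i$ satisfies $N_i(x_i-\mu)^2\ge(\log T)^2/(2K)$. By \eqref{eq:global}, $\Lambda_t(x)\le T^{-3}$ if $T_0$ is large. So $\cX_0$ contributes at most $CT^{-2}$ to \eqref{eq:cheb}.

\emph{The set $\cX_1(T)$.} This set depends only on $T$. Taking one coordinate and the increments as integration variables, we find
\begin{equation}\label{eq:X1}
\pi(\cX_1(T))\le Cw\,G(T^{-2/5}).
\end{equation}
By \eqref{eq:denominator}, the sets $\cX_0$ and $\cX_1(T)$ together contribute at most $C\Delta_t$, where
\[
\Delta_t=T^{-2}+\sqrt T\int_{\cX_1(T)}\Lambda_t\,d\pi .
\]

\emph{The set $\cX_2$.} Fix a breakpoint $j>k$ that occurs in $\cX_2$. Let $I$ be the set of doses tied with the pivot, so that $I=\{i^*\}$ if $i^*<j$, and $I=\{j,\dots,K\}$ otherwise. Let $y=x_{i^*}$. For $i\ge k$ outside $I$ we have $N_i\le T^{9/10}$. As $|y-\mu|\le w$, \eqref{eq:local} shows that $|\log\ell_i(y)|$ is uniformly small when $T_0$ is large. Hence
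\[
\prod_{i\in I}\ell_i(y)\le2L_k(y).
\]
The density of $\pi$ is at most $g(x_{k+1}-x_k)$, and we bound this by a quantity that does not involve $y$.
\begin{itemize}
\item If $b\le a$, then $I=\{k\}$ and $b\le KT^{9/10}$. So $w\le(b+1)^{-1/2}$, and $x_{k+1}-x_k\le x_{k+1}-\mu+(b+1)^{-1/2}$.
\item If $a<b$, then $k\notin I$ and $a\le T^{9/10}$. So $w\le(a+1)^{-1/2}$, and $x_{k+1}-x_k\le y-x_k\le\mu-x_k+(a+1)^{-1/2}$.
\end{itemize}
We drop the order constraints that involve $y$ and integrate over $y$. This cancels the denominator $\int L_k$, up to a factor $2$. The remaining product $\prod_{i\notin I}\ell_i(x_i)$ equals $\Lambda_t$ evaluated with the coordinates in $I$ set to $\mu$. Summing over all possible breakpoints and pivots, we find that $\cX_2$ contributes at most $2\Upsilon_t$, where
\[
\Upsilon_t=\begin{cases}
\displaystyle\int\Lambda_t(x)\,g\big(x_{k+1}-\mu+(b+1)^{-1/2}\big)\,\nu(dx)&\text{if }b\le a,\\[2mm]
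\displaystyle\int\Lambda_t(x)\,g\big(\mu-x_k+(a+1)^{-1/2}\big)\,\nu'(dx)&\text{if }a<b .
\end{cases}
\]
The measures $\nu$ and $\nu'$ are deterministic finite sums of Lebesgue measures on the coordinates left free. Under $\nu$, we have $x_i\ge x_{k+1}$ for all $i>k$, and the marginal of $x_{k+1}$ has density at most $K$. Under $\nu'$, the marginal of $x_k$ has density at most $K^2$. We have shown that
\begin{equation}\label{eq:odds}
B_k\le C(\Delta_t+\Upsilon_t)\qquad\text{on }E_t .
\end{equation}

\paragraph{Step 3: discarding some rounds.}
Let $M=M_n$, and for $i\ge1$ let $U_i=2^i\lceil M\rceil$. Among the rounds with $D_{t+1}>k$, each value of $T$ and each value of $b$ occurs at most once. We discard those of the following three kinds.
\begin{itemize}
\item Rounds in which $E_t$ fails. Their expected number is at most $T_0+\sum_{T\ge T_0}\P(\cG_T^c)\le C$.
\item Rounds in which $b<U_1$. There are at most $U_1$ of them.
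\item Rounds in which $U_i\le b<U_{i+1}$ and the first $U_i$ efficacy outcomes observed above dose $k$ have mean larger than $\mu+\sqrt{i/U_i}$. By Hoeffding's inequality, their expected number is at most $\sum_iU_ie^{-2i}\le CM$.
\end{itemize}
Let $H_t\in\cF_t$ be the event that $T<n$ and that none of these three conditions holds. By \eqref{eq:A}, \eqref{eq:up} and \eqref{eq:odds},
\begin{equation}\label{eq:charge}
\E\sum_t\ind(H_t,\,D_{t+1}>k)\le C\,\E\sum_t(\Delta_t+\Upsilon_t)\,\ind(H_t,\,D_{t+1}=k).
\end{equation}

\paragraph{Step 4: change of measure.}
Let $\P_x$ be the law of the same design when the efficacies of doses $k,\dots,K$ are replaced by $x$. For every event $H$ determined by $\cF_t$ and $D_{t+1}$,
\begin{equation}\label{eq:cm}
\E[\Lambda_t(x)\ind_H]=\P_x(H).
\end{equation}
We also use the following bound, obtained by splitting the integral at $2\eta$:
\begin{equation}\label{eq:psi}
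\int_0^\infty g(v)\,e^{-2u(v-\eta)_+^2}\,dv\le G(2\eta)+\Phi(u/2).
\end{equation}

\emph{The terms $\Delta_t$.} For a given integer $T$, the events $\{N_{\ge k}(t)=T,\ D_{t+1}=k\}$ are disjoint in $t$. By \eqref{eq:cm} and \eqref{eq:X1}, these terms contribute to \eqref{eq:charge} at most
\[
C\sum_{T_0\le T<n}\big(T^{-2}+G(T^{-2/5})\log T\big).
\]
Lemma~\ref{lem:M}(a,b), applied with $T$ in place of $n$, gives $G(T^{-2/5})\le CT^{-7/5}M_T^{3/2}\le CM\,T^{-16/15}$. The contribution is therefore at most $CM$.

\emph{The terms $\Upsilon_t$ with $a<b$.} For a given $s<n$, the events $\{N_k(t)=s,\ D_{t+1}=k\}$ are disjoint in $t$. By \eqref{eq:cm}, each value of $s$ contributes at most a constant. Let $s\ge1$ and $\eta_s=\sqrt{2\log(n)/s}$. On $H_t$, the first $s$ efficacy outcomes of dose $k$ have mean at least $\mu-\eta_s$. Under $\P_x$ this has probability at most $\exp(-2s(\mu-x_k-\eta_s)_+^2)$. Integrating against $\nu'$ and using \eqref{eq:psi}, the value $s$ contributes at most
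\[
C\min\big\{1,\ G(2\eta_s+2s^{-1/2})+\Phi(s/2)\big\}.
\]
By Lemma~\ref{lem:M}(d), the total is at most $CM$.

\emph{The terms $\Upsilon_t$ with $b\le a$.} Fix $i\ge1$ and consider the rounds with $U_i\le b<U_{i+1}$. On $H_t$, the first $U_i$ efficacy outcomes above dose $k$ have mean at most $\mu+\sqrt{i/U_i}$. Under $\P_x$, for $x$ in the support of $\nu$, each of these outcomes has conditional mean at least $x_{k+1}$. By the Azuma--Hoeffding inequality, the probability that they are all collected and have so small a mean is at most
\[
\exp\Big(-2U_i\big(x_{k+1}-\mu-\sqrt{i/U_i}\big)_+^2\Big).
\]
At most $n$ rounds have $T<n$ and $D_{t+1}=k$. By \eqref{eq:cm}, \eqref{eq:psi} and Lemma~\ref{lem:M}(a,b), the value $i$ contributes at most
\[
Cn\Big[G\big(2(1+\sqrt i)\,U_i^{-1/2}\big)+\Phi(U_i/2)\Big]\le C(1+\sqrt i)\,2^{-i/2}M .
\]
Summing over $i$ gives at most $CM$, which proves the lemma. \qed

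\subsection*{Proof of Lemma~\ref{lem:lower}}

Let $M=M_{n'}$ and $v=M^{-1/2}$. Consider a round $t<n$ with $N_{\ge k}(t)\ge n'$, for large $n$.

\paragraph{Step 1: locating the plateau.}
Restrict the integral defining $Z_k$ to $x_i\in\mu_i+[2i/n,(2i+1)/n]$ for all $i\le k$. By \eqref{eq:local}, the likelihood ratios are bounded below on this set. Therefore
\[
Z_k\ge cn^{-k}g(1/n)^{k-\tau}\ge n^{-C},
\]
where the last inequality uses the assumption on $k$ or on $g$. On $\cG_n$, \eqref{eq:global} gives
\[
\int_{|x-\mu|>v}F_kL_k\le n^Ce^{-n'v^2/4}.
\]
Since $n'v^2\ge n^{c_0/3}$, the density $F_kL_k/Z_k$ puts mass at least $1/2$ on $[\mu-v,\mu+v]$. By \eqref{eq:mono},
\begin{equation}\label{eq:lowodds}
B_k\ge\frac{Z_{k+1}}{Z_k}\ge\frac12\int_0^{\delta_0}g(\delta)\,\frac{L_{k+1}(\mu+v+\delta)}{L_{k+1}(\mu+v)}\,d\delta,
\end{equation}
where $\delta_0=\min(\mu,1-\mu)/4$.

\paragraph{Step 2: the odds of a further increment.}
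Let $W$ be the centered sum of all efficacy outcomes observed above dose $k$. Suppose that $N_{>k}(t)\le\eta M$ and $|W|\le\sqrt M$. By \eqref{eq:local}, the logarithm of the ratio in \eqref{eq:lowodds} is at least
\[
-C\big(\sqrt M(v+\delta)+\eta M(v+\delta)^2\big)\ge-C'-M\delta^2
\]
for all small enough $\eta$, with $C'$ independent of $\eta$. Thus
\[
B_k\ge c\big(\Phi(M)-e^{-M\delta_0^2}\big)\ge c'M/n',
\]
because $\Phi(M)=M/n'$ and $M/\log n'\to\infty$. If in addition $R_{k+1}^{-1}\le\gamma$, then \eqref{eq:A} and \eqref{eq:up} give
\begin{equation}\label{eq:favorable}
\P(D_{t+1}>k\mid\cF_t,\ D_{t+1}\ge k)\ge c_\gamma M/n',
\end{equation}
where $c_\gamma>0$ does not depend on $\eta$.

\paragraph{Step 3: counting.}
Dose $k+1$ is safe, so $\sup_tR_{k+1}^{-1}<\infty$ almost surely, by \eqref{eq:safe} below. Choose $\gamma$ so that this supremum exceeds $\gamma$ with probability at most $\eps/2$. By Kolmogorov's maximal inequality, the probability that $|W|$ exceeds $\sqrt M$ while $N_{>k}\le\eta M$ is at most $\eta/4$.

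Outside these two events and $\cG_n^c$, the event in the lemma has the following consequence. There are at least $n'$ rounds $t<n$ in which \eqref{eq:favorable} holds and $D_{t+1}\ge k$, and at most $\eta M$ of the first $n'$ of them have $D_{t+1}>k$. Whether \eqref{eq:favorable} holds is determined by $\cF_t$. So the probability of this consequence is at most
\[
\P\big(\mathrm{Bin}(n',c_\gamma M/n')\le\eta M\big),
\]
which tends to zero if $\eta<c_\gamma/2$. Taking also $\eta\le2\eps$ finishes the proof. \qed

\section{Allocations to the Other Doses: Proof of Theorem~\ref{thm:log}}\label{app:log}

In this appendix, $\Xi\ge1$ denotes a function of the streams with $\E\log\Xi<\infty$, and $\xi$ an integrable random variable. They may change from line to line, and depend on neither $t$ nor $n$. We write $\ell_{k,s}$ and $R_k(s)$ for the quantities computed from the first $s$ outcomes of dose $k$.

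\paragraph{Estimates for one stream.}
Consider a stream with mean $\mu$, empirical means $\hat\mu_s$ and likelihood ratios $\ell_s$. For $\eps>0$, a compact set $J\subset(0,1)$ and any set $H\subset(0,1)$, we have for all $s$
\begin{equation}\label{eq:stream}
\inf_J\ell_s\ge\Xi^{-1}e^{-s(\max_J\kl(\mu,\cdot)+\eps)},\qquad
\sup_H\ell_s\le\Xi\,e^{-s(\inf_H\kl(\mu,\cdot)-\eps)} .
\end{equation}
Indeed, $\log\ell_s(x)=s[\kl(\hat\mu_s,\mu)-\kl(\hat\mu_s,x)]$, so both bounds hold with $\Xi=1$ when $\hat\mu_s$ is in a small enough neighborhood of $\mu$. The last index $\sigma$ at which it is outside this neighborhood is integrable, by Hoeffding's inequality. The earlier indices are covered by $\Xi=C^{\sigma}$.

A direct computation also gives
\begin{equation}\label{eq:contract}
\E\Big[\frac{\ell_s(x)}{\ell_s(z)}\Big]=\Big(1-\frac{(x-z)(z-\mu)}{z(1-z)}\Big)^s,
\end{equation}
which decays geometrically when $z$ lies strictly between $x$ and $\mu$.

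For a toxic dose $k>m$, \eqref{eq:stream} implies
\begin{equation}\label{eq:toxic}
\Xi^{-1}e^{-s(\kl(p_k,\theta)+\eps)}\le R_k(s)\le\Xi\,e^{-s(\kl(p_k,\theta)-\eps)} .
\end{equation}
For a safe dose $k\le m$, take a compact interval $J\subset(p_k,\theta)$. Jensen's inequality bounds $R_k(s)^{-1}$ by $C\int_\theta^1\int_J\ell_s(x)/\ell_s(z)\,dz\,dx$, where $\ell_s$ refers to the toxicity stream. Then \eqref{eq:contract} gives
\begin{equation}\label{eq:safe}
\E[R_k(s)^{-1}]\le Ce^{-cs}.
\end{equation}

We need two more lemmas, whose proofs come at the end of this appendix.

\begin{lemma}\label{lem:ratio}
Let $j<\tau$, $y\in(\mu_j,\mu_{j+1})$ and $\eps>0$. At all times,
\[
Z_j/Z_{j+1}\le\Xi\,e^{-N_j(\kl(\mu_j,y)-\eps)}+V(N_{j+1}),
\]
where the $V(s)\ge0$ are functions of the efficacy streams that satisfy
\[
\textstyle\sum_s\E V(s)<\infty\qquad\text{and}\qquad V(s)\le\Xi\,e^{-s(\kl(\mu_{j+1},y)-\eps)} .
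\]
\end{lemma}

\begin{lemma}\label{lem:count}
Suppose that $q_j\le[\Xi e^{-\kappa N_j}+V(N_i)]\,q_i$ at all times, where $\kappa>0$ and the $V(s)\ge0$ are functions of the streams with $\sum_s\E V(s)<\infty$. Then for every $\eps>0$ and all $n$,
\[
N_j(n)\le\frac{1+\eps}\kappa\log(1+N_i(n))+\xi .
\]
\end{lemma}

\paragraph{Pathwise bounds.}
Let $j<k^*$. By \eqref{eq:safe}, the variable $\Gamma=1+\sum_sR_{j+1}(s)^{-1}$ is integrable, and it is independent of the efficacy streams. By \eqref{eq:down} and Lemma~\ref{lem:ratio}, we can apply Lemma~\ref{lem:count} with $i=j+1$ and the sequence $R_{j+1}(s)^{-1}+\Gamma V(s)$. Taking $y$ close to $\mu_{j+1}$, we obtain for every $\eps>0$
\begin{equation}\label{eq:below}
N_j(n)\le\frac{1+\eps}{\kl(\mu_j,\mu_{j+1})}\log(1+N_{j+1}(n))+\xi,\qquad j<k^* .
\end{equation}
For $j>m$, \eqref{eq:up} and \eqref{eq:toxic} allow us to apply Lemma~\ref{lem:count} with $i=j-1$ and $V=0$. Hence
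\begin{equation}\label{eq:above}
N_j(n)\le\frac{1+\eps}{\kl(p_j,\theta)}\log(1+N_{j-1}(n))+\xi,\qquad j>m .
\end{equation}
Take expectations and use Jensen's inequality. This proves (ii), (iii), and (i) in the case $\tau\le m$. For the last claim of (ii), note that $\E[N_m(n)]\le CM_n$ when $\tau<m$, by Lemma~\ref{lem:upper}.

\paragraph{Part (i) when $\tau>m>1$.}
We argue almost surely. We use L\'evy's extension of the Borel--Cantelli lemma \citep[Section~12.15]{Williams}: a count of adapted events is finite when the sum of their conditional probabilities is finite, and is asymptotic to that sum otherwise.

By \eqref{eq:below} and \eqref{eq:above}, $N_j(n)=O(\log n)$ for $j\ne m$, so $N_m(n)\sim n$. It follows that $\sum_{t<n}q_m(t)\ge cn$ for large $n$, and that $\sum_{t<n}q_{m+1}(t)=O(\log n)$. By Lemma~\ref{lem:ratio}, $Z_m/Z_{m+1}$ is bounded. Summing \eqref{eq:down} with $j=m$ and using \eqref{eq:toxic}, we get
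\[
n=O\big(e^{N_{m+1}(n)(\kl(p_{m+1},\theta)+\eps)}\log n\big).
\]
Therefore $\liminf_nN_{m+1}(n)/\log n\ge c^+$.

Put $\kappa=\kl(\mu_{m-1},\mu_m)$ and $\kappa'=\kl(\mu_{m+1},\mu_m)$. The decomposition that precedes \eqref{eq:down} gives
\[
q_{m-1}\le R_m^{-1}+\frac{Z_{m-1}}{Z_m}\cdot\frac{Z_m}{Z_{m+1}} .
\]
Apply Lemma~\ref{lem:ratio} to the first ratio with $y$ just below $\mu_m$, and to the second with $y$ just above $\mu_m$. All the terms that involve $N_m(t)\sim t$, including $R_m^{-1}$, decay exponentially in $t$. For every small $\eps>0$, we obtain
\[
q_{m-1}(t)=O\Big(e^{-ct}+e^{-(\kappa-\eps)N_{m-1}(t)}\,t^{-c^+\kappa'+\eps}\Big).
\]
For any $c'>c^-$, a small enough $\eps$ now shows that
\[
\sum_tq_{m-1}(t)\,\ind\big(N_{m-1}(t)\ge c'\log t\big)<\infty .
\]
So dose $m-1$ is allocated in only finitely many of the rounds with $N_{m-1}(t)\ge c'\log t$. Hence $\limsup_nN_{m-1}(n)/\log n\le c^-$. By \eqref{eq:below}, this ratio is dominated by an integrable variable, and the reverse Fatou lemma gives (i). \qed

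\paragraph{Proof of Lemma~\ref{lem:ratio}.}
Write $f=F_j\ell_j$ and $L=L_{j+1}$. Then
\[
Z_j=\int fL,\qquad Z_{j+1}=\int F_{j+1}L=\iint f(x)g(\delta)L(x+\delta)\,d\delta\,dx .
\]
We split the integral $Z_j$ at $y$.

For the part below $y$, choose a compact interval $J\subset(y,\mu_{j+1})$ on which $\kl(\mu_{j+1},\cdot)\le\eps/2$. For $x\le y$ and $z\in J$, \eqref{eq:mono} gives $L(x+z-y)\ge L(x)L(z)/L(y)$. Since $g(z-y)\ge c$, Jensen's inequality yields
\[
\frac{\int_0^yfL}{Z_{j+1}}\le C\int_J\frac{L(y)}{L(z)}\,dz\le V(N_{j+1}),
\]
where
\[
V(s)=C\int_J\frac{\ell_{j+1,s}(y)}{\ell_{j+1,s}(z)}\prod_{k>j+1}\Big(\sum_{s'\ge0}\frac{\ell_{k,s'}(y)}{\ell_{k,s'}(z)}\Big)dz .
\]
We have $y<z<\mu_k$ for all $k>j$. By \eqref{eq:contract} and independence, $\E V(s)\le Ce^{-cs}$, and the integral over $J$ of the product has finite expectation. Bounding the first ratio by \eqref{eq:stream} gives the pathwise bound on $V(s)$.

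For the part above $y$, choose a compact interval $J'\subset(\mu_j,y)$ on which $\kl(\mu_j,\cdot)\le\eps/2$. For $x>y$ we have $F_{j+1}(x)\ge cF_j(\mu_j)\inf_{J'}\ell_j$. Hence
\[
\frac{\int_y^1fL}{Z_{j+1}}\le C\,\frac{F_j(1)}{F_j(\mu_j)}\cdot\frac{\sup_{[y,1)}\ell_j}{\inf_{J'}\ell_j}.
\]
By \eqref{eq:stream}, the last ratio is at most $\Xi e^{-N_j(\kl(\mu_j,y)-\eps)}$. Let $3\eta$ be the smallest of $\mu_1,\mu_2-\mu_1,\dots,\mu_j-\mu_{j-1}$. Then
\[
\frac{F_j(1)}{F_j(\mu_j)}\le g(\eta)^{-K}\prod_{k<j}\frac{\int_0^1\ell_k}{\int_{\mu_k-\eta}^{\mu_k+\eta}\ell_k}\le\Xi .
\]
The last inequality is \eqref{eq:stream}, with $H=\{x:|x-\mu_k|>\eta\}$ and $J$ a much smaller neighborhood of $\mu_k$. \qed

\paragraph{Proof of Lemma~\ref{lem:count}.}
The bounds \eqref{eq:A} remain valid conditionally on all the streams. Consider the rounds in which $D_{t+1}=j$ and $\Xi e^{-\kappa N_j(t)}\le(1+N_i(t))^{-1-\eps}$. Their expected number, over the whole infinite trial, is at most
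\[
A^2\,\E\sum_t\big[(1+N_i(t))^{-1-\eps}+V(N_i(t))\big]\ind(D_{t+1}=i)\le A^2\sum_{s\ge0}\big[(1+s)^{-1-\eps}+\E V(s)\big]<\infty .
\]
Every other round $t<n$ with $D_{t+1}=j$ satisfies $\kappa N_j(t)<\log\Xi+(1+\eps)\log(1+N_i(n))$. Each value of $N_j(t)$ occurs in at most one of these rounds. \qed

\section{Lower Bounds: Proofs of Theorem~\ref{thm:lower}, Corollary~\ref{cor:priors} and Proposition~\ref{prop:tradeoff}}\label{app:lower}

Let $\P'$ refer to a second scenario $(p',\mu')$. The Bretagnolle--Huber inequality and the divergence decomposition \citep[Theorem~14.2 and Lemma~15.1]{LS} state that, for every $H\in\cF_n$,
\begin{equation}\label{eq:BH}
\P(H)+\P'(H^c)\ge\tfrac12e^{-I_n},\qquad I_n=\sum_k\E[N_k(n)]\big(\kl(p_k,p'_k)+\kl(\mu_k,\mu'_k)\big).
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Suppose that the two scenarios have different MEDs, and take $H=\{N_{k^*}(n)\le n/2\}$. By uniform efficiency and Markov's inequality, the left side of \eqref{eq:BH} is at most $n^{-1+o(1)}$. Thus $\liminf_nI_n/\log n\ge1$. It remains to choose the second scenario.

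(i) Add $\delta$ to $\mu_k$ for all $k>\tau$. The MED becomes $\tau+1$, and $I_n=\E[N_{>\tau}(n)]\,\kl(\mu_\tau,\mu_\tau+\delta)$. Let $\delta\to0$.

(ii) Replace $p_{m+1}$ by some $\theta'\in(p_m,\theta)$, and add $\delta$ to $\mu_k$ for all $k>m$. The MED becomes $m+1$, and
\[
I_n\le\E[N_{>m}(n)]\Big(\kl(p_{m+1},\theta')+\max_k\kl(\mu_k,\mu_k+\delta)\Big).
\]
Let $\delta\to0$ and $\theta'\to\theta$. When $\tau>m$ we can take $\delta=0$, and then the bound holds for $N_{m+1}$ alone.

(iii) Set $\mu'_k=\mu_{k^*}$ for all $k\ge k^*-1$. The MED becomes $k^*-1$, and
\[
I_n=\E[N_{k^*-1}(n)]\,\kl(\mu_{k^*-1},\mu_{k^*})+\sum_{k>k^*}\E[N_k(n)]\,\kl(\mu_k,\mu_{k^*}).
\]
If $\tau\le m$, the sum vanishes. Suppose that $\tau>m$ and $\E[N_{>m}(n)]\sim c^+\log n$. By the last remark in (ii), $\E[N_{m+1}(n)]\sim c^+\log n$ and $\E[N_{>m+1}(n)]=o(\log n)$. The sum is then asymptotic to $c^+\kl(\mu_{m+1},\mu_m)\log n$, and the claim follows. \qed

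\paragraph{Proof of Corollary~\ref{cor:priors}.}
(i) By Theorems~\ref{thm:plateau} and~\ref{thm:log}, uniform efficiency is equivalent to $M_n=n^{o(1)}$. If $g(\delta)=o(\delta^r)$, then Lemma~\ref{lem:M}(c) with $\delta=n^{-1/r}$ gives $M_n\le n^{2/r}\log n$ for large $n$. Conversely, suppose that $M_n\le n^\alpha$ for large $n$. For small $\delta$, take $n=\delta^{-2/\alpha}$, so that $M_n\le\delta^{-2}$. Lemma~\ref{lem:M}(b) then gives
\[
\delta g(\delta)\le G(2\delta)\le2e^5\delta^{2/\alpha-2},
\]
and $\alpha>0$ is arbitrary.

(ii) We may assume that $h\ge1$ and $h(n)=n^{o(1)}$. Define
\[
g(\delta)=\min\{1/n:\ n=1\text{ or }h(n)\le\delta^{-4}\}.
\]
This function is non-decreasing, and it is positive because $h(n)\to\infty$. Since $g(h(n)^{-1/4})\le1/n$, Lemma~\ref{lem:M}(c) gives $M_n\le\sqrt{h(n)}\log n$ for $n\ge8$. Theorems~\ref{thm:plateau} and~\ref{thm:log} finish the proof. \qed

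\paragraph{Proof of Proposition~\ref{prop:tradeoff}.}
Let $O=\E[N_{>\tau}(n)]$, and choose $C$ such that $\kl(\mu_\tau,\mu_\tau+\delta)\le C\delta^2$ for $\delta\le\delta_0$. Applying \eqref{eq:BH} with $H=\{N_{>\tau}(n)\ge n/2\}$ gives
\[
O+\E_\delta[N_{\le\tau}(n)]\ge\frac n4\,e^{-CO\delta^2}.
\]
If $O\ge M_n/C$, there is nothing to prove. Otherwise, integrate against $g$ on $(0,\delta_0)$, whose mass is at most $1$. The quantity in the proposition is then at least $\frac n4\big(\Phi(M_n)-e^{-M_n\delta_0^2}\big)$. By Lemma~\ref{lem:M}(b), this exceeds $M_n/8$ for large $n$. \qed

\section{Analysis of the Logistic Design: Proof of Theorem~\ref{thm:logistic}}\label{app:logistic}

Here $\Pi_t$ is the posterior of the logistic model, and $\tilde p_k$ is the sampled toxicity of dose $k$. The design satisfies
\[
\P(D_{t+1}>1\mid\cF_t)=\Pi_t(\tilde\tau>1)\,\Pi_t(\tilde p_2\le\theta).
\]
Let $\mu$ be the common efficacy and $M=n^{2/3}$. Consider, for large $n$ and on $\cG_n$, a round $t\in[n/2,n)$ with $N_{>1}(t)\le\eta M$. Then $N_1(t)\ge n/4$. We bound both factors from below.

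\paragraph{Efficacy.}
Given $\tilde\tau=1$, the common efficacy has a positive continuous prior density. As in Step~1 of Lemma~\ref{lem:lower}, its posterior puts mass at least $1/2$ within $M^{-1/2}$ of $\mu$.

Given $\tilde\tau=2$, the logits of the efficacies $(x_1,x_2)$ are an invertible linear function of $(\gamma_0,\gamma_1)$, and $\gamma_1>0$ corresponds to $x_1<x_2$. The exponential density is bounded below near zero. So the prior density of $(x_1,x_2)$ is bounded below on $\{x_1<x_2\}\cap J^2$, for every compact $J\subset(0,1)$.

It follows that $\Pi_t(\tilde\tau=2)/\Pi_t(\tilde\tau=1)$ is at least a constant times the right side of \eqref{eq:lowodds}, with $k=1$ and $g\equiv1$. Suppose that the centered efficacy sum above dose $1$ satisfies $|W|\le\sqrt M$. For small $\eta$, Step~2 of Lemma~\ref{lem:lower} then gives
\[
\Pi_t(\tilde\tau>1)\ge cM^{-1/2}=cM/n,
\]
with $c$ independent of $\eta$.

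\paragraph{Toxicity.}
Use the parameters $z=\logit\tilde p_1$ and $\beta=\beta_1$, so that $\logit\tilde p_k=z+\beta(u_k-u_1)$. Denote their true values by $z^*$ and $\beta^*$. Since $p_2<\theta$, we can choose $\beta^*<\beta'<\beta''$ and $\eps>0$ such that, whenever $|z-z^*|\le\eps$,
\[
\beta\le\beta''\ \Rightarrow\ \tilde p_2\le\theta,\qquad\qquad
\beta\ge\beta'\ \Rightarrow\ \tilde p_k\ge p_k+\eps\ \text{ for all }k\ge2 .
\]
For $k\ge2$, the empirical toxicity of dose $k$ is almost surely below $p_k+\eps$ for all but finitely many sample sizes. When it is, the likelihood of dose $k$ is non-increasing in $\beta$ on $[\beta',\infty)$. The likelihood of dose $1$ does not depend on $\beta$. Hence there is an almost surely finite $\Xi$, which does not depend on $t$ or on such $z$, with the following property: the likelihood at any $\beta>\beta''$ is at most $\Xi$ times the likelihood at any point of $[\beta',\beta'']$. The prior probability of this interval given $z$ is bounded below, so
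\[
\Pi_t(\tilde p_2\le\theta\mid z)\ge\frac1{1+C\Xi}\qquad\text{for }|z-z^*|\le\eps .
\]
Integrating over a ball of radius $1/n$ around $(z^*,\beta^*)$ shows that the marginal likelihood ratio is at least $cn^{-2}$. Together with \eqref{eq:global} and $N_1(t)\ge n/4$, this gives $\Pi_t(|z-z^*|>\eps)\le n^Ce^{-cn}\le1/2$. Thus $\Pi_t(\tilde p_2\le\theta)\ge1/(2+2C\Xi)$.

\paragraph{Counting.}
Choose $\gamma$ with $\P(\Xi>\gamma)\le1/4$. As in Step~3 of Lemma~\ref{lem:lower}, there is $c_\gamma>0$, independent of $\eta$, such that
\[
\P\big(N_{>1}(n)\le\eta M\big)\le\frac14+\frac\eta4+\P(\cG_n^c)+\P\big(\mathrm{Bin}(\lfloor n/2\rfloor,c_\gamma M/n)\le\eta M\big).
\]
For small $\eta$ and large $n$, the right side is at most $1/2$. Then $\E[N_{>1}(n)]\ge\eta n^{2/3}/2$. \qed

\end{document}
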